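# When Is Federated Learning a Network Effects Game?

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning (FL) is often modeled as a network effects game: more participants give a better model, so participation settles at an equilibrium. Whether this is true depends on the training algorithm, which the server chooses. We ask when *some* algorithm that trains a shared model on the pooled data guarantees an equilibrium for every population of heterogeneous clients. For any bounded loss, we show that no consistent algorithm does so if two clients can disagree about the best model. For binary classification with a common target, we give an exact characterization. A learning algorithm that guarantees equilibria exists if and only if one with positive network effects exists, and this holds if and only if the class has finite minimum star number $\mathfrak s$. Up to absolute constants, $\mathfrak s$ also replaces the VC dimension in the best asymptotic error rate. In particular, every such algorithm that learns linear classifiers in the plane leaves some population without an equilibrium. Finally, we show that small data-dependent payments remove the obstruction for every VC class.

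## 1 Introduction

Federated learning lets clients such as hospitals or devices train a model together. Participation is voluntary and costly. A client stays only while the shared model is good enough on its own distribution, and the quality of that model depends on who else stays. A service provider therefore needs to know whether participation will settle.

Hu, Ngo, Zheng, Smith and Wu (2023) studied this question by modeling FL as a network effects game. They analyzed global mean estimation, and they treated other learning problems under the assumption that utility increases with the amount of data in the coalition. They named more realistic learning problems and personalized objectives as the two things missing from their analysis.

With heterogeneous clients, particular algorithms are known to violate monotonicity, and related games are known to lack equilibria (Section 2). Such examples leave open the possibility that the algorithm was badly chosen. Indeed, for identically distributed data, every classification algorithm can be made monotone at little cost (Bousquet et al., 2022). Equilibria can also exist without monotonicity, as they do in potential games. This leads to our question:

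> For which learning problems can the server choose a training algorithm that learns and that gives every population a participation equilibrium?

We consider all *pooled rules*: possibly randomized maps from the members' combined data to one shared model. We impose no continuity, properness or computational restriction. **Our contributions** are the following.

- We derive a constraint on every pooled rule that guarantees equilibria (Lemma 4). It implies that no consistent rule does so for personalized mean estimation, for classification with label noise, or for any other bounded loss under which optimal models conflict (Theorem 5).
- For binary classification with a common target, we characterize the classes that admit such a rule and determine the best asymptotic rate up to constants (Theorem 7). This is our main result. It says that equilibria can be guaranteed exactly when FL can be made a network effects game.
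- We show that a learning rule that guarantees equilibria cannot extrapolate. In the large-sample limit, wherever the data do not logically determine the label, it predicts as it would from copies of a single example (Theorem 10).
- We show that insuring clients against the model's error gives convergence in one round for every VC class, with a total payment that need not grow with the population (Theorem 11).

## 2 Related work

**Incentives in federated learning.** Donahue and Kleinberg (2021) study stable coalitions under specific averaging schemes. Karimireddy et al. (2022) design mechanisms when accuracy depends on the total sample size. The closest negative results are those of Blum et al. (2021) and Procaccia et al. (2025). They give PAC learning games without pure equilibria, in which agents choose how much to sample and the learner is fixed. Bassily et al. (2026) find nonexistence in a data sharing game with endogenous privacy. Our negative results hold for all pooled learners and have a matching positive result. Muandet (2022) proves a different, Arrow-type impossibility for learning across environments, which does not concern participation.

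**Network effects.** Our game is the utility oracle game of Hu et al. (2023), with utilities given by actual risks. Li et al. (2026) exhibit non-monotone network effects in a linear model and design prices for them. Convergence in monotone games is classical (Topkis, 1979). Characterizing the rules that guarantee pure equilibria has precedents in congestion games (Harks and Klimm, 2012) and cost sharing (Gopalakrishnan et al., 2014). Our payments adapt the adoption insurance of Dybvig and Spatt (1983) and the insulating tariffs of Weyl (2010).

**Monotone learning and the star number.** Bousquet et al. (2022) construct monotone learners for i.i.d. data. Larsen et al. (2026) show that correctly labeled insertions can hurt optimal learners. The star number is due to Hanneke and Yang (2015). Hanneke (2024) studies its minimum over centers and relates it to intersection-closed classes and the closure algorithm (Helmbold et al., 1990). Our positive result uses that algorithm. The new direction is the converse, which derives a bound on the star number from the existence of equilibria alone.

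## 3 Problem Formulation and Preliminaries

### 3.1 Learning Problem Formulation

A model incurs a loss in $[0,1]$ on each example. A *rule* maps each finite multiset $T$ of examples to a possibly random model. Let $\ell(z\mid T)$ be the expected loss of that model on the example $z$. All rules are pooled in this sense unless we say otherwise. Examples are the sample-weighted mean of Hu et al. and minimization of the usual sample-weighted FL objective.

All distributions have finite support, which avoids measurability issues and only strengthens the negative results. For a list $C=C_1\cdots C_L$ of distributions, define
$$\ell(P\mid C)=\mathbb E\,\ell(z\mid\{z_1,\dots,z_L\}),\qquad z\sim P,\quad z_k\sim C_k\text{ independently}.$$
Juxtaposition concatenates lists, and $Q^k$ denotes $k$ copies of $Q$. We identify an example with its point mass. The function $\ell(P\mid C)$ is affine in each argument and symmetric in the entries of $C$.

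**Clients.** A *population* consists of clients $i\in[M]$. Client $i$ has a distribution $D_i$, a sample size $n_i\ge1$ and a reservation risk $\tau_i$. Its risk in a coalition $S\ni i$ is
$$R_i(S)=\ell\Big(D_i\ \Big|\ \prod_{j\in S}D_j^{n_j}\Big).$$

**Personal cost.** The reservation risk is the risk of the client's local model minus its cost of joining. The utility gain therefore covers the cost exactly when $R_i(S)\le\tau_i$. Clients choose their own local procedures, and costs are net of side benefits and subsidies, so we allow any $\tau_i\in\mathbb R$. We call a client with $\tau_i=2$ *committed*. It always joins, as a paid seed client would.

### 3.2 The Participation Game

The best response to a coalition $S$ is $\Phi(S)=\{i:R_i(S\cup\{i\})\le\tau_i\}$. The *synchronous dynamic* replaces $S$ by $\Phi(S)$. In the *sequential dynamic*, one uniformly random client updates its membership at each step.

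**Definition 1 (Equilibrium).** A coalition $S$ is an *$\varepsilon$-equilibrium* if $R_i(S)\le\tau_i+\varepsilon$ for all $i\in S$ and $R_i(S\cup\{i\})\ge\tau_i-\varepsilon$ for all $i\notin S$. An *equilibrium* is a $0$-equilibrium.

Every self-fulfilling coalition, meaning one with $\Phi(S)=S$, is an equilibrium.

**Definition 2 (Stable and monotone rules).** Fix a family of populations. A rule is *stable* if every population in the family has an equilibrium. It is *monotone* if, in every such population, $R_i(S')\le R_i(S)$ whenever $i\in S\subseteq S'$.

Monotonicity is what makes FL a network effects game. Its consequence is standard.

**Lemma 3.** Under a monotone rule, the sequential dynamic reaches a self-fulfilling coalition almost surely from every initial coalition.

Our main tool goes in the other direction. Let $\mathcal P$ be the convex hull of finitely many distributions. A rule is *stable on $\mathcal P$* if it is stable for the populations with all $D_i\in\mathcal P$. It is *blind at size $L$* if $\ell(P\mid C)=\ell(P\mid P^L)$ for every $P\in\mathcal P$ and every list $C$ of length $L$ from $\mathcal P$.

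**Lemma 4 (No intermediate risk).** Let a rule be stable on $\mathcal P$. Let $P,Q\in\mathcal P$, let $B$ be a nonempty list from $\mathcal P$, and put
$$r_k=\ell(P\mid BPQ^k).$$
If $r_k<r_m<r_j$ for some $0\le j,k<m$, then the rule is blind at size $|B|+1+m$.

Informally, the $m$ samples from $Q$ can be divided between a committed client and a free client in two ways. Under one division the free client hurts a client with distribution $P$, and under the other it helps. The effect of the $P$-client on the free client is the same in both. Unless that effect is zero, one of the two populations plays matching pennies. The proofs are in Appendix A.

## 4 Mean Estimation and Conflicting Objectives

We begin with clients who want different models. Given distributions $D_0,D_1$, put $D_t=(1-t)D_0+tD_1$. Let $\varphi(t)$ be the infimum over models of the expected loss on $D_t$. This function is concave. We say that $D_0$ and $D_1$ *conflict* if $\varphi$ is not affine. When the infima are attained, this means that no model is optimal for both.

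**Theorem 5.** Suppose that $D_0$ and $D_1$ conflict, and that a rule is consistent in the sense that $\ell(D_t\mid D_t^N)\to\varphi(t)$ for every $t\in[0,1]$. Then some population with distributions in $\{D_t:t\in[0,1]\}$ has no equilibrium.

The proof is in Appendix B. For Bernoulli means with squared loss, $\varphi(t)=t(1-t)$. For a single point with a noisy binary label, $\varphi(t)=\min(t,1-t)$. The theorem applies to both. The clients of Hu et al. all estimate one global parameter, so their objectives do not conflict. Once each client wants its own mean, no consistent pooled estimator is stable.

## 5 Network Effects with a Common Target

Theorem 5 leaves the problems in which one model is best for everyone. The standard such setting is collaborative PAC learning (Blum et al., 2017).

Let $H\subseteq\{0,1\}^X$ be nonempty, and use the zero-one loss. We identify a hypothesis with its set of labeled examples. A set or distribution of examples is *realizable* if it lies in some $h\in H$. We consider the populations whose distributions all lie in one common $h\in H$. The *rate* of a rule is
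$$\delta(N)=\sup_{D\text{ realizable}}\ell(D\mid D^N).$$
A *learning rule* is a rule with $\delta(N)\to0$. Accuracy is thus required only on i.i.d. data.

### 5.1 Existence of an Equilibrium

**Definition 6 (Minimum star number; cf. Hanneke, 2024).** A finite set $U\subseteq X$ is a *star* of a class $G$ with *center* $h\in G$ if, for each $x\in U$, some $h_x\in G$ differs from $h$ at $x$ and agrees with $h$ on $U\setminus\{x\}$. The star is *$f$-wrong* if $f(x)\ne h(x)$ for every $x\in U$. Define
$$\mathfrak s(H)=\min_{f:X\to\{0,1\}}\ \sup\{|U|:U\text{ is an }f\text{-wrong star of }H\}.$$

**Theorem 7 (Characterization).** The following are equivalent.

1. $H$ has a stable learning rule.
2. $H$ has a learning rule under which the sequential dynamic reaches an equilibrium almost surely, for every population and every initial coalition.
3. $H$ has a monotone learning rule.
4. $\mathfrak s(H)<\infty$.

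When these hold, some monotone rule has $\delta(N)\le\mathfrak s(H)/(N+1)$, and every stable learning rule satisfies
$$\liminf_{N\to\infty}N\delta(N)\ \ge\ \frac{\mathfrak s(H)-7}{11}.$$

For example, axis-parallel boxes in $\mathbb R^d$ have $\mathfrak s\le2d$. With $f=0$, each point of a wrong star is the unique extreme point in one of the $2d$ coordinate directions. Linear classifiers behave differently.

**Corollary 8 (Halfspaces).** Halfspaces in $\mathbb R^2$ have no stable learning rule. For halfspaces on $\{0,1\}^d$, every stable learning rule has $\liminf_N N\delta(N)\ge(2^{d-1}-7)/11$.

*Proof.* A finite set in convex position is a star with the all-zero center, and also with the all-one center. Any $f$ is constant on at least half of the set. Apply this to arbitrarily many points on a circle, and to the vertices of the cube. ∎

On the cube, the rate $(d+1)/(N+1)$ is achievable without stability (Haussler et al., 1994). With stability, the best asymptotic rate is of order $2^d/N$, which a lookup table already achieves.

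The impossibility also holds with a positive margin.

**Corollary 9.** Let $\mathfrak s(H)=\infty$ and $\bar\delta(N)\to0$. There is an $\varepsilon>0$ such that every rule with $\delta\le\bar\delta$ has a population with no $\varepsilon$-equilibrium.

### 5.2 Stable Rules Cannot Extrapolate

Let $p_C(x)$ be the probability that the rule predicts $1$ at $x$ when trained on the list $C$. For a set $W$ of examples, let $\mathrm{DIS}(W)$ be the set of points at which two hypotheses containing $W$ disagree. We omit braces inside $\mathrm{DIS}$.

**Theorem 10 (No extrapolation).** Fix a stable learning rule. The limit $q_a(x)=\lim_N p_{a^N}(x)$ exists, uniformly over examples $a$ and points $x\in\mathrm{DIS}(a)$. If $W$ is finite, $a\in W$ and $x\in\mathrm{DIS}(W)$, then
$$\lim_N p_{\mu^N}(x)=\lim_N p_{Ta^N}(x)=q_a(x)$$
for every distribution $\mu$ with support $W$ and every finite multiset $T$ from $W$.

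Informally, if new data move an undetermined prediction, then they move it the wrong way for some target. This harms a suitably chosen client. Mixing a few corrective examples into the new data removes the harm at large sample sizes but hardly changes it at small ones. At some mixing weight the risk is intermediate, which Lemma 4 forbids.

To obtain Theorem 7, we round each $q_a$ to a default classifier and bound its wrong stars. A combinatorial argument then merges these defaults into a single function $f$. The proofs are in Appendix C.

## 6 Network Effects with Payment

Suppose now that member $i$ receives an expected payment $\pi_i(S)$, so that it compares $R_i(S)-\pi_i(S)$ with $\tau_i$. A scheme *insures* the clients if $\pi_i(S)=R_i(S)$. Under insurance, joining is a dominant strategy exactly when $\tau_i\ge0$, that is, when the client would join for a perfect model. The synchronous dynamic then reaches the coalition of all these clients in one round, even from the empty coalition. The server does not need to know any costs.

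**Theorem 11 (Cost of insurance).** Let $H$ have finite VC dimension $d\ge1$, and suppose all $n_i\ge n$.

1. Take any rule that returns a member of $H$ consistent with the data. Paying each member the model's loss on one fresh example from that member insures the clients. The expected total payment is at most $(d\log_2(2nM+1)+2)/n$.
2. Suppose the server may omit one of a client's examples from the model it gives that client. Then it can insure the clients without fresh data, at expected total payment at most $d/n$.
3. For $d\ge2$ and any training scheme, there is a population with $n_i=n$ and $\tau_i=0$ in which making the full coalition an equilibrium costs at least $(d-1)/(2e(n+1))$.

The proof is in Appendix D. For halfspaces in the plane, the second scheme costs at most $3/n$ in total, however many clients there are.

## 7 Discussion

We have determined which binary classes can be learned from pooled data with a guaranteed participation equilibrium. Monotonicity appears in Hu et al. as a sufficient condition. Theorem 7 shows that giving it up makes no additional class stably learnable and improves the asymptotic rate only by constants.

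Our negative results have a specific scope. They use only two uncommitted clients, but they rely on committed data, unequal sample sizes and unrestricted reservation risks. We do not settle the case of equal sample sizes. Nor do we settle the case in which costs are positive and local models must be trained with the server's rule. The margin in Corollary 9 is not explicit. Theorem 11 assumes that clients report their data truthfully.

Some assumption such as pooling is necessary. If client $i$ receives a model trained only on members $j\le i$, then each decision depends only on earlier ones, and an equilibrium always exists. It remains open what one shared model can achieve when training depends on how the data are divided among clients, as in federated averaging with several local steps.

## A Appendix: The Participation Game

**Proof of Lemma 3.** The map $\Phi$ preserves inclusion. From any $S$, remove members of $S\setminus\Phi(S)$ one at a time until $S\subseteq\Phi(S)$. Then add members of $\Phi(S)\setminus S$ one at a time. Each addition preserves $S\subseteq\Phi(S)$, so we reach a fixed point. The dynamic is thus a finite Markov chain in which every state can reach an absorbing state. ∎

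**Proof of Lemma 4.** Define
$$g(B,P,Q)=\ell(Q\mid BPQ^m)-\ell(Q\mid BQ^m).$$

*Step 1: $g(B,P,Q)=0$.* Suppose $g<0$. Let committed clients hold the samples $BQ^k$. Client 1 has one sample from $P$, and client 2 has $m-k$ samples from $Q$. Choose $\tau_1\in(r_k,r_m)$, and choose $\tau_2$ strictly between the two terms of $g$. Client 1 wants to join exactly when client 2 is out. Client 2 wants to join exactly when client 1 is in. All preferences are strict, so there is no equilibrium.

If $g>0$, use $j$ in place of $k$ and choose $\tau_1\in(r_m,r_j)$. Both preferences reverse, and again there is no equilibrium.

*Step 2: $g$ vanishes identically.* The inequalities $r_k<r_m<r_j$ persist when $P$, $Q$ and the entries of $B$ are perturbed within $\mathcal P$. The function $g$ is a polynomial in their mixture weights. By Step 1 it vanishes on a nonempty relatively open subset of a product of simplices, so it vanishes on the whole product. Hence $\ell(Q\mid BPQ^m)$ is independent of $P\in\mathcal P$, for every $Q$ and every $B$ of the given length.

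*Step 3: blindness.* Put $L=|B|+1+m$ and take any $D_0,D_1\in\mathcal P$. Let $w=D_1-D_0$, $D_t=D_0+tw$ and $\psi(s,t)=\ell(D_s\mid D_t^L)$. Extend $\ell$ multilinearly to signed measures.

Step 2 gives $\ell(Q\mid BwQ^m)=0$. By linearity, this remains true when one entry of the nonempty list $B$ is replaced by $w$. Therefore
$$\partial_2\psi(t,t)=L\,\ell(D_t\mid wD_t^{L-1})=0,\qquad \partial_2^2\psi(t,t)=L(L-1)\,\ell(D_t\mid wwD_t^{L-2})=0.$$
Differentiating the first identity in $t$ and using the second gives $\partial_1\partial_2\psi(t,t)=0$. The affine function $s\mapsto\partial_2\psi(s,t)$ thus has value and slope zero at $s=t$. Hence $\partial_2\psi\equiv0$, and $\ell(D_0\mid D_1^L)=\ell(D_0\mid D_0^L)$.

For fixed $D_0$, the symmetric multiaffine function $C\mapsto\ell(D_0\mid C)$ is therefore constant on the diagonal. By polarization it is constant. ∎

We will often absorb a few samples into a long i.i.d. list.

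**Lemma 12 (Absorption).** Let $\theta>0$, and suppose $Q\ge\theta A$ as measures for every entry $A$ of a list $C$. Then for every $P$ and every $n\ge1$,
$$\big|\ell(P\mid CQ^n)-\ell(P\mid Q^{|C|+n})\big|\le\frac{|C|}{2\sqrt{\theta n}}.$$

*Proof.* Write $Q=\theta A+(1-\theta)Q'$. A multiset drawn from $Q^{n+1}$ consists of $K\sim\mathrm{Bin}(n+1,\theta)$ draws from $A$, with the rest from $Q'$. The same holds for $AQ^n$ with $K\sim1+\mathrm{Bin}(n,\theta)$. The likelihood ratio of the second law of $K$ to the first is $K/((n+1)\theta)$. By Cauchy–Schwarz, the total variation distance is at most
$$\frac12\,\mathbb E\Big|\frac{K}{(n+1)\theta}-1\Big|\le\frac1{2\sqrt{\theta n}}.$$
Now replace the entries of $C$ by $Q$ one at a time. ∎

## B Appendix: Conflicting Objectives

**Proof of Theorem 5.** Suppose the rule is stable on $\mathcal P=\{D_t:t\in[0,1]\}$. If it is blind at size $L$, then $t\mapsto\ell(D_t\mid D_t^L)$ is affine. The limit $\varphi$ is not affine, so this happens for only finitely many $L$. By Lemma 4, it suffices to produce an intermediate risk $r_m$ for arbitrarily large $m$.

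For any list $C$, the function $s\mapsto\ell(D_s\mid C)$ is affine and at least $\varphi$. Suppose $\varphi$ is differentiable at $t\in(0,1)$, with tangent $\Lambda_t$. Affine majorants of $\varphi$ whose values at $t$ tend to $\varphi(t)$ converge to $\Lambda_t$. Consistency and Lemma 12, with $\theta=\min(t,1-t)$, therefore give
$$\ell(D_s\mid CD_t^n)\to\Lambda_t(s)\qquad\text{for every fixed list }C\text{ from }\mathcal P.\tag{1}$$

Since $\varphi$ is concave, Lipschitz and not affine, it has differentiability points $\alpha<\beta$ in $(0,1)$ with $\varphi'(\alpha)>\varphi'(\beta)$. Their tangents cross at some $c\in(\alpha,\beta)$.

*Case 1: $\Lambda_\alpha(c)>\varphi(c)$.* Choose $s\in(c,\beta)$ close enough to $c$ that $\varphi(s)<\Lambda_\beta(s)<\Lambda_\alpha(s)$. Write $P=D_s=\lambda D_\alpha+(1-\lambda)D_\beta$. Then
$$\ell(P\mid P^{n+1})=\mathbb E_{N\sim\mathrm{Bin}(n,\lambda)}\,\ell(P\mid D_\alpha^NPD_\beta^{n-N}).$$
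Every term is at least $\varphi(s)$, and the left side tends to $\varphi(s)$. So there are integers $N_n\in[\lambda n/2,n]$ whose terms tend to $\varphi(s)$.

Take $B=D_\alpha^{N_n}$, $Q=D_\beta$ and $k=n-N_n$. For a large fixed $n$, this choice and (1) give $r_k<\Lambda_\beta(s)<r_0$. By (1) again, $r_m\to\Lambda_\beta(s)$. Thus $r_k<r_m<r_0$ for all large $m$.

*Case 2: $\Lambda_\alpha(c)=\varphi(c)$.* By concavity, $\varphi=\Lambda_\alpha$ on $[\alpha,c]$ and $\varphi=\Lambda_\beta$ on $[c,\beta]$. Take $P=D_0$. Since $\Lambda_\alpha(0)<\Lambda_\beta(0)$, we may measure its risks on the affine scale in which these two values are $0$ and $1$.

By (1), choose $N\ge1$ with $\ell(P\mid D_\alpha^NP)<0.1$ and $\ell(P\mid D_\beta^NP)>0.9$. By Lemma 12, choose $j$ so that
$$\ell(P\mid D_\alpha^NPD_c^j)\quad\text{and}\quad\ell(P\mid D_\beta^NPD_c^j)$$
differ by less than $0.1$. If the first is at least $0.5$, put $B=D_\alpha^N$ and $y=0.25$. Otherwise the second is below $0.6$, and we put $B=D_\beta^N$ and $y=0.75$.

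In either case $y$ lies strictly between $r_0$ and $r_j$ when $Q=D_c$. By continuity, this remains true for $Q=D_t$ with $t$ in some interval $[c-\eta,c+\eta]\subset(\alpha,\beta)$, where $\eta>0$. By (1), $r_m\to0$ at $t=c-\eta$ and $r_m\to1$ at $t=c+\eta$. So for every large $m$, some $t$ in the interval has $r_m=y$. ∎

## C Appendix: A Common Target

In C.1 and C.2 we fix a stable learning rule with rate $\delta$.

### C.1 Harm cannot occur at two scales

**Lemma 13.** For every integer $b\ge0$ and every $\gamma\in(0,1]$ there is an $N_0(b,\gamma)$ with the following property. For all $N\ge N_0$ and $j\ge1$ there is an $m_0=m_0(b,\gamma,N,j)>j$ such that
$$\min_{k\in\{j,m\}}\ell(z\mid Ta^N\mu^k)<\ell(z\mid Ta^N)+\gamma$$
whenever $m\ge m_0$, $|T|\le b$, and the examples $a,z$, the multiset $T$ and the distribution $\mu$ lie in a common $h\in H$.

*Proof. Step 1: a heavily repeated example is predicted well.* Let $T'$ and $a$ be jointly realizable. Put $u=|T'|$, and let $n\ge\max(u,1)$ and $L=n+u$. We claim that
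$$\ell(a\mid T'a^n)\le2\cdot4^u\,\delta(L).\tag{2}$$
We may assume $a\notin T'$, by moving its copies into $a^n$. Let $t_i$ be the multiplicities in $T'$, and let $D$ be the empirical distribution of $T'a^n$. A sample from $D^L$ equals this multiset with probability
$$\frac{L!}{n!\prod_i t_i!}\Big(\frac nL\Big)^n\prod_i\Big(\frac{t_i}L\Big)^{t_i}\ \ge\ \Big(\frac nL\Big)^L\ \ge\ 4^{-u}.$$
Here we used $t^t\ge t!$, $L!/n!\ge n^u$, and $1-v\ge4^{-v}$ for $v\in[0,1/2]$. Since $D(a)\ge1/2$, (2) follows.

Put $\varepsilon=\gamma/4$ and $\kappa=\gamma^2/16$. By (2), we can choose $N_0\ge b+2$ so that $\ell(a\mid Ta^N)\le\kappa$ and $\ell(a\mid Tza^{N-1})\le\kappa$ for all $N\ge N_0$ and all admissible $a,z,T$.

*Step 2: a client who is harmed.* Suppose the conclusion fails for some $m\ge m_0$, where $m_0$ is specified below. Let $B=Ta^{N-1}$ and $P=(1-\varepsilon)a+\varepsilon z$. Let $\nu$ be uniform on the distinct elements of $T\cup\{a,z\}$. Define
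$$Q_t=(1-t)\mu+t\nu,\qquad r_k(t)=\ell(P\mid BPQ_t^k).$$
The value $r_0$ does not depend on $t$. Expanding the test draw and the training draw from $P$ gives
$$r_0\le\kappa+\varepsilon^2+\varepsilon(1-\varepsilon)\,\ell(z\mid Ta^N),\qquad r_k(0)\ge\varepsilon(1-\varepsilon)\,\ell(z\mid Ta^N\mu^k).$$
Since $\varepsilon(1-\varepsilon)\gamma\ge3\kappa$ and $\varepsilon^2=\kappa$, we obtain
$$r_j(0)\ge r_0+\kappa,\qquad r_m(0)\ge r_0+\kappa.\tag{3}$$

*Step 3: an intermediate risk.* Put $t_0=\kappa/(4j)$, $\theta=t_0/(b+2)$ and $L=N+|T|+m$. We have $Q_{t_0}\ge\theta A$ for every entry $A$ of $BP$. In particular, $\ell(P\mid Q_{t_0}^L)\le\delta(L)/\theta$. Lemma 12 gives
$$r_m(t_0)\le\frac{\delta(L)}\theta+\frac{N+b}{2\sqrt{\theta m}}.$$
Choose $m_0>j$ so that the right side is below $\kappa/2$ whenever $m\ge m_0$ and $|T|\le b$. For the fixed rule, this choice depends only on $b,\gamma,N,j$. It also ensures $\delta(L)<\kappa/2$.

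By (3) and continuity, some $t\in[0,t_0]$ has $r_m(t)=r_0+\kappa/2$. The laws of $Q_t^j$ and $\mu^j$ are within total variation distance $jt\le\kappa/4$, so $r_j(t)\ge r_0+3\kappa/4$. Hence $r_0<r_m(t)<r_j(t)$.

Apply Lemma 4 to the set of all distributions on the finitely many examples involved. It gives $r_m(t)=\ell(P\mid P^L)\le\delta(L)<\kappa/2$, which is a contradiction. ∎

**Proof of Theorem 10.** Let $W,a,x,\mu,T$ be as in the statement, and let $N\ge N_0(|T|,\gamma)$. For $z=(x,0)$ and for $z=(x,1)$, the set $W\cup\{z\}$ is realizable. We claim that
$$\ell(z\mid Ta^N\mu^m)<\ell(z\mid Ta^N)+\gamma\qquad\text{for all large }m.$$
Indeed, if this inequality fails at some index $j\ge1$, then Lemma 13 gives it for all $m\ge m_0$. Using both labels, and then Lemma 12 with $\theta=\min_{w\in W}\mu(w)$, we get
$$\limsup_{n\to\infty}\big|p_{\mu^n}(x)-p_{Ta^N}(x)\big|\le\gamma.$$
Since $\gamma$ is arbitrary, $p_{\mu^n}(x)$ converges to some $q$. Moreover, $|q-p_{Ta^N}(x)|\le\gamma$ for all $N\ge N_0(|T|,\gamma)$. Taking $T$ empty shows that $q_a(x)$ exists and equals $q$. The convergence is uniform because $N_0(0,\gamma)$ does not depend on $a$ or $x$. ∎

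### C.2 Local defaults

For an example $a$, let $H_a=\{h\in H:a\in h\}$. Define $f_a(x)=\mathbf 1\{q_a(x)>1/2\}$ on $\mathrm{DIS}(a)$. Every star of $H_a$ lies in $\mathrm{DIS}(a)$. Theorem 10 with $W=\{a,a'\}$ gives, for all examples $a,a'$,
$$f_a(x)=f_{a'}(x)\qquad\text{whenever }x\in\mathrm{DIS}(a,a').\tag{4}$$
Let $s$ be the supremum, over all $a$, of the sizes of $f_a$-wrong stars of $H_a$.

**Lemma 14.** We have $s<\infty$ and $\liminf_N N\delta(N)\ge s/(2e)$.

*Proof.* Let $U$ be a nonempty $f_a$-wrong star of $H_a$ with center $h$. For $x\in U$, write $z_x=(x,h(x))$ and $\bar z_x=(x,f_a(x))$.

*Finiteness.* Put $N=N_0(0,1/8)$. Choose $j$ so that $2\delta(N+k)+N/\sqrt{2k}\le1/16$ for all $k\ge j$, and put $m=m_0(0,1/8,N,j)$. These numbers do not depend on $a$ or $U$. Suppose that $|U|\ge8m$.

Let $D$ put mass $1/2$ on $a$ and mass $1/(2|U|)$ on each $z_x$. Let $\mu_x$ be $D$ conditioned on avoiding $z_x$. The total variation distance between $D$ and $\mu_x$ is $1/(2|U|)$. For $k\in\{j,m\}$, replace $\mu_x^k$ by $D^k$ and apply Lemma 12 to get
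$$\frac1{|U|}\sum_{x\in U}\ell(z_x\mid a^N\mu_x^k)\le\frac k{2|U|}+\frac N{\sqrt{2k}}+2\delta(N+k)\le\frac18.$$
So some $x$ has $\ell(z_x\mid a^N\mu_x^k)\le1/4$ for both values of $k$. Equivalently, $\ell(\bar z_x\mid a^N\mu_x^k)\ge3/4$ for both.

On the other hand, the proof of Theorem 10 gives $|p_{a^N}(x)-q_a(x)|\le1/8$, so $\ell(\bar z_x\mid a^N)\le5/8$. Since $a$, $\bar z_x$ and $\mu_x$ all lie in $h_x$, this contradicts Lemma 13. Hence $s<8m$.

*Rate.* For $N>|U|$, let $D_N$ put mass $1/N$ on each $z_x$ and the remaining mass on $a$. Then
$$N\delta(N)\ge\sum_{x\in U}\ell(z_x\mid D_N^N).$$
A sample from $D_N^N$ has the form $Ta^{N-|T|}$, where $T$ is a multiset from $\{z_y:y\in U\}$. The multiplicities in $T$ converge in law to independent Poisson variables of mean one. The multisets $T$ that omit $z_x$ have total limiting probability $1/e$.

For each such fixed $T$, the hypotheses $h$ and $h_x$ show that $x\in\mathrm{DIS}(T\cup\{a\})$. Theorem 10 then gives
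$$\ell(z_x\mid Ta^{N-|T|})\to|q_a(x)-h(x)|\ge1/2.$$
By Fatou's lemma, $\liminf_N N\delta(N)\ge|U|/(2e)$. ∎

### C.3 Merging the defaults

**Lemma 15.** $\mathfrak s(H)\le2s+7$.

*Proof.* Fix $x_0\in X$, and let $a=(x_0,0)$ and $a'=(x_0,1)$. Then $H=H_a\cup H_{a'}$. Let
$$K=\{x\in\mathrm{DIS}(a)\cap\mathrm{DIS}(a'):f_a(x)\ne f_{a'}(x)\}.$$
Call $x,y$ *twins* in a class if $h(x)\oplus h(y)$ is constant over that class. This is an equivalence relation. Partition $K$ into *columns*, the twin classes for $H_a$, and into *rows*, the twin classes for $H_{a'}$. Distinct points of a star of a class are never twins in that class.

*Claim. No three points of $K$ in distinct rows form a star of $H_a$. Symmetrically, no three points of $K$ in distinct columns form a star of $H_{a'}$.*

Suppose $x,y,v$ lie in distinct rows and form a star of $H_a$. Rename the labels at these points so that the center is zero on all three. Let $u,w$ be any two of them. The center and $h_u$ show that $u\in\mathrm{DIS}(a,(w,0))$, so (4) gives
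$$f_{(w,0)}(u)=f_a(u).\tag{5}$$
Since $f_a(u)\ne f_{a'}(u)$, (4) also shows that $u\notin\mathrm{DIS}(a',(w,0))$. Thus $H_{a'}$ misses a pattern on $(u,w)$ in which $w$ has label $0$. By symmetry, it misses a pattern in which $u$ has label $0$.

Both points are nonconstant on $H_{a'}$ and they are not twins there, so at least three patterns occur. The only missing pattern is therefore $(0,0)$. In particular $u\in\mathrm{DIS}(a',(w,1))$, and
$$f_{(w,1)}(u)=f_{a'}(u).\tag{6}$$

Choose $g\in H_{a'}$ with $g(v)=0$. Since $(0,0)$ is missing on every pair, the labels of $g$ on $(x,y,v)$ are $(1,1,0)$. The labels of $h_y$ are $(0,1,0)$. Hence $x\in\mathrm{DIS}((y,1),(v,0))$. Now (6), (4) and (5) give
$$f_{a'}(x)=f_{(y,1)}(x)=f_{(v,0)}(x)=f_a(x).$$
This contradicts $x\in K$ and proves the claim.

*The global default.* Call a column *thin* if it meets at most two rows, and *thick* otherwise. Set $f=f_a$ on thin columns and $f=f_{a'}$ on thick columns. Outside $K$, let $f$ agree with whichever of $f_a,f_{a'}$ are defined, and let $f=0$ where neither is.

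A star of $H_a$ has at most two points in thick columns. If it had three, we could greedily replace them by points of the same columns lying in three distinct rows. Replacing points by twins preserves a star, so this would contradict the claim. At all other points of the star, $f=f_a$. Thus $f$-wrong stars of $H_a$ have size at most $s+2$.

A star of $H_{a'}$ has at most one point in each row, and by the claim it meets at most two columns. It therefore has at most four points in thin columns. At all its other points, $f=f_{a'}$. Thus $f$-wrong stars of $H_{a'}$ have size at most $s+4$.

Finally, let $U$ be an $f$-wrong star of $H$ with center $h$. The points $x$ with $h_x(x_0)=h(x_0)$ form an $f$-wrong star of whichever of $H_a,H_{a'}$ contains $h$. If other points remain, delete one of them, $y$. The rest form an $f$-wrong star of the other subclass, with center $h_y$. Hence $|U|\le(s+2)+(s+4)+1$. ∎

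### C.4 The characterization

**Proof of Theorem 7.** Lemma 3 gives (3)⇒(2), and (2)⇒(1) is immediate. Lemmas 14 and 15 give (1)⇒(4). They also give
$$\mathfrak s(H)\le7+4e\liminf_N N\delta(N),$$
which implies the stated lower bound because $4e<11$.

For (4)⇒(3), let $f$ attain the minimum in Definition 6, and use the closure algorithm. Given a realizable $T$, it predicts $f(x)$ on $\mathrm{DIS}(T)$ and the label forced by $T$ elsewhere. For target $h$, it errs at $x$ exactly when $x\in\mathrm{DIS}(T)$ and $f(x)\ne h(x)$. Adding examples can only shrink $\mathrm{DIS}(T)$, so the rule is monotone.

Among $N+1$ examples labeled by $h$, consider those that are misclassified when left out. Their points are distinct and form an $f$-wrong star with center $h$, so there are at most $\mathfrak s(H)$ of them. Exchangeability gives $\delta(N)\le\mathfrak s(H)/(N+1)$. ∎

**Proof of Corollary 9.** Identify a rule with the array $(p_T(x))_{T,x}$. Every array with entries in $[0,1]$ comes from a rule, and these arrays form a compact space in the product topology. Each risk is a continuous function of finitely many entries.

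Let $F_\varepsilon$ be the set of rules that satisfy $\delta\le\bar\delta$ and give every population an $\varepsilon$-equilibrium. Each population has finitely many coalitions, so $F_\varepsilon$ is closed. These sets shrink as $\varepsilon\downarrow0$. If all were nonempty, some rule would lie in all of them. In each population, one coalition would then be an $\varepsilon$-equilibrium for arbitrarily small $\varepsilon$, and hence an equilibrium. The rule would be a stable learning rule, contrary to Theorem 7. ∎

## D Appendix: Payment

**Proof of Theorem 11.**

*Part 1.* The expected loss on a fresh example from $D_i$ is $R_i(S)$, so the scheme insures the clients. To bound its cost, take the first $n$ training examples of each member and pair each with an independent copy. Let $Y$ be the largest number of errors on the copies made by a hypothesis in $H$ consistent with the selected training examples. Then $n\sum_{i\in S}R_i(S)\le\mathbb EY$.

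Swapping the two examples within any pair preserves the joint law. Condition on the unordered pairs. By the Sauer–Shelah lemma, $H$ has at most $\Pi=(2nM+1)^d$ patterns on their points. A fixed pattern that errs in at least $y$ pairs is consistent with the training side with probability at most $2^{-y}$. Therefore
$$\mathbb EY\le\sum_{y\ge1}\min(1,\Pi2^{-y})\le\log_2\Pi+2.$$

*Part 2.* We use the one-inclusion predictor of Haussler et al. (1994). For a class of VC dimension $d$, it satisfies $\sum_{z\in T}\ell(z\mid T-z)\le d$ for every realizable multiset $T$, where $T-z$ removes one copy of $z$.

Let $T$ be the pooled data. For each member $i$, choose a uniformly random example $z_i$ from its sample. Give it the predictor trained on $T-z_i$, and pay it $\ell(z_i\mid T-z_i)$. The example $z_i$ has law $D_i$ and is independent of $T-z_i$, so the expected payment equals the client's risk. Moreover,
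$$n\sum_{i\in S}\pi_i(S)\le\sum_{i\in S}n_i\pi_i(S)=\mathbb E\sum_{z\in T}\ell(z\mid T-z)\le d.$$

*Part 3.* Let $x_0,\dots,x_{d-1}$ be shattered, and choose their labels uniformly at random. Client $i\in[d-1]$ puts mass $1/(n+1)$ on $x_i$ and the rest on $x_0$. With probability $(n/(n+1))^n\ge1/e$, the point $x_i$ is absent from all the data. Any predictor then errs on it with probability $1/2$.

So for some target, the risks in the full coalition sum to at least $(d-1)/(2e(n+1))$. Since $\tau_i=0$, that coalition is an equilibrium only if every client is paid at least its risk. ∎
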